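# Smoothing-Type Methods for Semidefinite Programs: A Short Convergence Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the smoothing-type method of Kanzow and Nagel, treating both of their smoothing functions at once. One matrix identity and one remainder estimate yield their characterization of the central path and, for linearly independent constraints, their global convergence theorem. The same estimate shows that the smoothing parameter converges quadratically if, in addition, the iterates tend to a strictly complementary, nondegenerate solution. The local theorem of Kanzow and Nagel assumes only that this parameter tends to zero and that the predictor step is of its order. We prove that theorem under a further eigenvalue condition, which is implicit in their proof. An example for the smoothed minimum function shows that it is false without some further condition.

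**Key Words.** Semidefinite programs, smoothing-type methods, central path, global convergence, superlinear convergence.

## 1 Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0 .$$

Call a triple $W=(X,\lambda,S)$ *feasible* if it satisfies the linear equations

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\quad(i=1,\dots,m).\tag{1}$$

Together with

$$X\succeq0,\qquad S\succeq0,\qquad XS=\tau^2I,\tag{2}$$

these equations define the central path for $\tau>0$. For $\tau=0$ they are the optimality conditions, and a triple satisfying them is called a *solution*.

Kanzow and Nagel [8] replace (2) by an equation $\phi(X,S,\tau)=0$, to which they apply a predictor-corrector Newton method with $\tau$ among the unknowns. Their main result is that this method is well defined and globally and locally superlinearly convergent. Throughout, we refer to the preprint version of [8] from June 2001.

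The proof in [8] imports lemmas of Chen and Tseng [4], who analyze a closely related method, of Tseng [15], and of Kojima, Shida and Shindoh [11]. It also uses a lemma on products of Lyapunov operators that was corrected in [9]. Later work includes other quadratically convergent Newton methods [10, 13], the nonsingularity of generalized Jacobians [3], and a polynomial bound for a different smoothing method [6].

Our proof uses only linear algebra, calculus, and two short lemmas. Lemma 2.1 gives both the characterization of (2) and the solvability of the Newton systems. Lemma 3.1 bounds the linearization error of $\phi$. Applied to the corrector, it gives an explicit step length, which replaces two limiting arguments in [8]. Applied to the first trial point that the predictor rejects, it gives the local rate in one line. The monotonicity theory for composed Lyapunov operators, the estimates comparing different values of $\tau$, and the lower bound on the width of the neighbourhood are no longer needed. Several individual steps are known, and we credit them where they occur.

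In this way we obtain Theorems 2.6, 3.4, 4.5, 5.2 and 6.3 of [8] under their original hypotheses. We do not obtain the local Theorem 6.6 as printed, because it is false. Its hypothesis is that $\tau_k\to0$ and that the predictor step is $O(\tau_k)$. Under this hypothesis we prove

$$\tau_{k+1}=O(\tau_k^2/e_k),$$

where $e_k$ is the smallest eigenvalue of the matrix square root occurring in $\phi$. Convergence is therefore superlinear if $\tau_k/e_k\to0$, a condition that the argument in [8] uses tacitly. It is quadratic in the situation for which [8] verifies its hypothesis, namely convergence to a strictly complementary, nondegenerate solution.

Section 2 characterizes the central path, and Section 3 linearizes $\phi$. Section 4 states the algorithm, and Sections 5 and 6 treat global and local convergence. Section 7 contains the counterexample, on which the convergence proofs do not depend. Section 8 concludes.

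We write $\mathcal S$ for the space of symmetric $n\times n$ matrices and put $A\bullet B=\operatorname{tr}(AB^T)$. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of vectors, matrices and tuples of these. For $A\in\mathcal S$, the operator $L_A[Y]=AY+YA$ is self-adjoint on $\mathcal S$. In an eigenbasis of $A$ with eigenvalues $a_i$, it multiplies entry $(i,j)$ by $a_i+a_j$. For $A\succ0$ it is thus invertible, with $\|L_A^{-1}[Y]\|\le\|Y\|/(2\lambda_{\min}(A))$.

## 2 Characterization of the Central Path

Fix $\theta\in\{1,2\}$. For $z=(X,S,\tau)\in\mathcal S\times\mathcal S\times\mathbb R$, put

$$M(z)=\begin{pmatrix}X\\ S\\ \sqrt2\,\tau I\end{pmatrix}\ \text{ if }\theta=1,\qquad M(z)=\begin{pmatrix}X-S\\ 2\tau I\end{pmatrix}\ \text{ if }\theta=2,$$

and

$$E(z)=\big(M(z)^TM(z)\big)^{1/2},\qquad\phi(z)=X+S-E(z).$$

The continuous function $\phi$ is the smoothed Fischer–Burmeister function for $\theta=1$ and the smoothed minimum function for $\theta=2$. As in the scalar setting of [7], one formula covers both cases:

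$$E^2=(X+S)^2-\theta\,(XS+SX-2\tau^2I).\tag{3}$$

We work with the shifted pair

$$P=X-\phi/\theta,\qquad Q=S-\phi/\theta .$$

**Lemma 2.1** *The matrices $P$ and $Q$ are positive semidefinite, and positive definite if $\tau\ne0$. Moreover,*

$$PQ+QP=2\tau^2I+(2-\theta)\phi^2 .$$

**Proof.** The matrices $\theta P,\theta Q$ equal $E-S,E-X$ for $\theta=1$, and $E\pm(X-S)$ for $\theta=2$. So each has the form $E-Z$ with $Z\in\mathcal S$ and $E^2\succeq Z^2+2\tau^2I$. If $(E-Z)v=\mu v$ and $\|v\|=1$, then

$$2\tau^2\le\|Ev\|^2-\|Ev-\mu v\|^2=\mu\,(2v^TEv-\mu).$$

This excludes $\mu<0$, and also $\mu=0$ if $\tau\ne0$.

Substituting $E=X+S-\phi$ in (3) gives $L_{X+S}[\phi]=\phi^2+\theta(XS+SX-2\tau^2I)$. Hence

$$PQ+QP=XS+SX-\tfrac1\theta L_{X+S}[\phi]+\tfrac2{\theta^2}\phi^2=2\tau^2I+\tfrac{2-\theta}{\theta^2}\phi^2 .$$

The last coefficient equals $2-\theta$ for both values of $\theta$. □

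**Theorem 2.2** *For every $\tau\ge0$, the equation $\phi(X,S,\tau)=0$ is equivalent to (2).*

**Proof.** If (2) holds, then $E^2=(X+S)^2$ by (3), so $E=X+S$. Conversely, if $\phi=0$, then Lemma 2.1 says that $X,S\succeq0$ and $XS+SX=2\tau^2I$. Thus $X^2S=2\tau^2X-XSX=SX^2$. Since $X=(X^2)^{1/2}$ is a polynomial in $X^2$, it commutes with $S$, and $XS=\tau^2I$. □

For $\theta=1$, the positivity in Lemma 2.1 is due to Tseng [15]. See [5] for the corresponding characterization in Jordan algebras, and [4, 9] for the use of the symmetrized product in the Newton system. For $\theta=2$, the shifted pair is also used in [6].

## 3 Linearization of $\phi$

Let $e(z)=\lambda_{\min}(E(z))$, and note that $e(z)\ge|\tau|$. Put $c=4n^3$.

**Lemma 3.1** *The function $\phi$ is continuously differentiable on the open set where $e(z)>0$. For $z$ in this set and every $d=(U,V,\mu)\in\mathcal S\times\mathcal S\times\mathbb R$,*

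$$L_E[\nabla\phi(z)d]=\theta\,\big(L_Q[U]+L_P[V]-4\tau\mu I\big),\tag{4}$$

$$\|\phi(z+d)-\phi(z)-\nabla\phi(z)d\|\le c\,\|d\|^2/e(z).\tag{5}$$

**Proof.** Write $M=M(z)$, $H=M(d)$, $E_+=E(z+d)$ and $D=E_+-E$. Since $M(\cdot)$ is linear,

$$L_E[D]+D^2=E_+^2-E^2=(M+H)^TH+H^TM.\tag{6}$$

Let $u,v$ be unit eigenvectors of $E_+,E$ with eigenvalues $a\ge0$ and $a'>0$. Then $\|(M+H)u\|=a$ and $\|Mv\|=a'$, so (6) gives

$$(a+a')\,|u^TDv|=|u^T(E_+^2-E^2)v|\le(a+a')\|H\| .$$

Letting $u,v$ run through orthonormal eigenbases, we get $\|D\|\le n\|H\|$. Using (6) again, together with $\|H\|^2\le4n\|d\|^2$,

$$\big\|D-L_E^{-1}[M^TH+H^TM]\big\|=\big\|L_E^{-1}[H^TH-D^2]\big\|\le\frac{(1+n^2)\|H\|^2}{2e(z)}\le\frac{c\|d\|^2}{e(z)} .$$

This proves differentiability and (5), with

$$\nabla\phi(z)d=U+V-L_E^{-1}[M^TH+H^TM],$$

which is continuous in $z$. Finally, $M^TH+H^TM$ is the derivative of (3) in the direction $d$. Therefore

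$$L_E[\nabla\phi(z)d]=-L_\phi[U+V]+\theta\,\big(L_S[U]+L_X[V]-4\tau\mu I\big),$$

which is (4). □

The derivative is known from [4, 8], and the first equality in (6) is used in [8]. The bound on $\|D\|$ is a crude form of an inequality of Araki and Yamagami [1]. What matters below is that (5) holds for all $d$ and depends on $z$ only through $e(z)$.

## 4 Statement of the Algorithm

Define

$$\Theta(W,\tau)=\Big(\sum_i\lambda_iA_i+S-C,\ \ (A_i\bullet X-b_i)_{i=1}^m,\ \ \phi(X,S,\tau),\ \ \tau\Big)$$

and

$$\mathcal N(\beta)=\{(W,\tau):\ W\text{ feasible},\ \tau>0,\ \|\phi(X,S,\tau)\|\le\beta\tau\}.$$

The following is Algorithm 4.1 of [8], with the cases of its predictor step merged.

**Algorithm 4.1**

**(S.0)** Choose $\beta>0$, $(W^0,\tau_0)\in\mathcal N(\beta)$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$. For $k=0,1,\dots$, perform (S.1) and (S.2).

**(S.1)** (Predictor) Solve

$$\nabla\Theta(W^k,\tau_k)(\Delta W^k,\Delta\tau_k)=-\Theta(W^k,\tau_k).$$

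Stop if $\phi(X^k+\Delta X^k,S^k+\Delta S^k,0)=0$. Otherwise let $j\ge0$ be the least integer with

$$\|\phi(X^k+\Delta X^k,S^k+\Delta S^k,\alpha_1^j\tau_k)\|>\beta\alpha_1^j\tau_k.\tag{7}$$

If $j\le1$, put $(\hat W^k,\hat\tau_k)=(W^k,\tau_k)$. If $j\ge2$, put $(\hat W^k,\hat\tau_k)=(W^k+\Delta W^k,\alpha_1^{j-1}\tau_k)$.

**(S.2)** (Corrector) Solve

$$\nabla\Theta(\hat W^k,\hat\tau_k)(\Delta\hat W^k,\Delta\hat\tau_k)=-\Theta(\hat W^k,\hat\tau_k)+\big(0,0,0,(1-\sigma)\hat\tau_k\big).$$

Let $t_k$ be the largest of $1,\alpha_2,\alpha_2^2,\dots$ for which

$$(W^{k+1},\tau_{k+1}):=\big(\hat W^k+t_k\Delta\hat W^k,\ (1-\sigma t_k)\hat\tau_k\big)\in\mathcal N(\beta).$$

Write $z^k=(X^k,S^k,\tau_k)$ and $d^k=(\Delta X^k,\Delta S^k,\Delta\tau_k)$, and define $\hat z^k,\hat d^k$ likewise. The first two rows of each linear system say that the step preserves (1). The other rows read

$$\nabla\phi(z^k)d^k=-\phi(z^k),\quad\Delta\tau_k=-\tau_k,\qquad\nabla\phi(\hat z^k)\hat d^k=-\phi(\hat z^k),\quad\Delta\hat\tau_k=-\sigma\hat\tau_k.\tag{8}$$

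If the algorithm stops, then $W^k+\Delta W^k$ is a solution by Theorem 2.2.

**Assumption 4.2** *The matrices $A_1,\dots,A_m$ are linearly independent.*

By (4), the Newton system has the form of the Alizadeh–Haeberly–Overton system at the pair $(P,Q)$. Lemma 2.1 supplies exactly the known condition for its solvability [12, 14]. We include the argument.

**Proposition 4.3** *Under Assumption 4.2, $\nabla\Theta(W,\tau)$ is bijective whenever $\tau>0$.*

**Proof.** By (4), an element $(U,\Delta\lambda,V,\mu)$ of the kernel satisfies

$$\mu=0,\qquad V=-\sum_i\Delta\lambda_iA_i,\qquad A_i\bullet U=0\ \ \forall i,\qquad L_Q[U]+L_P[V]=0.\tag{9}$$

In particular $U\bullet V=0$. Taking the inner product of the last equation with $Y=L_P^{-1}[U]$ gives

$$0=L_Q[Y]\bullet L_P[Y]=2\|P^{1/2}YQ^{1/2}\|^2+\operatorname{tr}\big(Y(PQ+QP)Y\big).$$

By Lemma 2.1, $Y=0$. Hence $U=0$, then $V=0$, and finally $\Delta\lambda=0$. □

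As in [2, 4], a quadratic remainder bound now gives a step length.

**Theorem 4.4** *Under Assumption 4.2, Algorithm 4.1 is well defined, the points $(W^k,\tau_k)$ and $(\hat W^k,\hat\tau_k)$ lie in $\mathcal N(\beta)$, and*

$$t_k\ge\min\Big\{1,\ \frac{\alpha_2(1-\sigma)\beta\hat\tau_k^2}{c\,\|\hat d^k\|^2}\Big\}.\tag{10}$$

**Proof.** Suppose that $(W^k,\tau_k)\in\mathcal N(\beta)$. The linear systems are uniquely solvable by Proposition 4.3. Unless the algorithm stops, (7) holds for large $j$ by continuity. The minimality of $j$ gives $(\hat W^k,\hat\tau_k)\in\mathcal N(\beta)$. For $t\in(0,1]$, (5) and (8) yield

$$\|\phi(\hat z^k+t\hat d^k)\|\le(1-t)\beta\hat\tau_k+c\,t^2\|\hat d^k\|^2/\hat\tau_k .$$

This is at most $(1-\sigma t)\beta\hat\tau_k$ as soon as $c\,t\|\hat d^k\|^2\le(1-\sigma)\beta\hat\tau_k^2$. So $t_k$ exists and satisfies (10). □

## 5 Global Convergence

In this section and the next, the algorithm is assumed not to stop.

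**Theorem 5.1** *Let Assumption 4.2 hold, and let $W^*$ be an accumulation point of $\{W^k\}$. Then $\tau_k\to0$, and $W^*$ is a solution.*

**Proof.** The numbers $\tau_k$ decrease to a limit $\tau_*$. Suppose that $\tau_*>0$. Then $\tau_{k+1}/\tau_k\to1$, which forces $t_k\to0$ and $(\hat W^k,\hat\tau_k)=(W^k,\tau_k)$ for large $k$. But $\nabla\Theta$ is continuous and invertible at $(W^*,\tau_*)$, so $\hat d^k$ is bounded along a subsequence on which $W^k\to W^*$. This contradicts (10).

Thus $\tau_*=0$. Passing to the limit in the definition of $\mathcal N(\beta)$ shows that $W^*$ is feasible and $\phi(X^*,S^*,0)=0$. Now apply Theorem 2.2. □

## 6 Local Superlinear Convergence

The hypothesis of [8, Theorem 6.6] is the following.

**Assumption 6.1** *We have $\tau_k\to0$ and $\|(\Delta W^k,\Delta\tau_k)\|=O(\tau_k)$.*

**Theorem 6.2** *Let Assumptions 4.2 and 6.1 hold, let $\beta>0$ be arbitrary, and put $e_k=e(z^k)$. Then $\tau_{k+1}=O(\tau_k^2/e_k)$. In particular, $\tau_{k+1}=o(\tau_k)$ if $\tau_k/e_k\to0$.*

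**Proof.** Let $\omega=\alpha_1^j\tau_k$ with $j$ from (S.1), so that $\alpha_1\tau_{k+1}\le\omega\le\tau_k$. The point tested in (7) is $z^k+d$, where $d=d^k+(0,0,\omega)=O(\tau_k)$. By (8) and (4),

$$\phi(z^k)+\nabla\phi(z^k)d=\nabla\phi(z^k)(0,0,\omega)=-2\theta\tau_k\omega\,E(z^k)^{-1}.$$

Hence (7) and (5) give

$$\alpha_1\beta\tau_{k+1}\le\beta\omega<\|\phi(z^k+d)\|\le\frac{4\sqrt n\,\tau_k^2+c\|d\|^2}{e_k}=O(\tau_k^2/e_k).\qquad\square$$

The condition $\tau_k/e_k\to0$ is implicit in [8]. The proof of Lemma 6.4 there appeals to the continuity of $\nabla\phi$ to make its variation on the segment from $z^k$ to $z^k+d^k$ tend to zero. This segment ends at $\tau=0$, where $\phi$ need not be differentiable. If it is, then $\partial_\tau\phi$ vanishes there, because $\phi$ is even in $\tau$. At $z^k$, however, $\partial_\tau\phi=-2\theta\tau_kE(z^k)^{-1}$. So the variation can tend to zero only if $\tau_k/e_k\to0$.

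Both this condition and Assumption 6.1 hold when the iterates converge to a solution with the regularity properties considered in [8].

**Assumption 6.3** *The solution $W^*$ satisfies:*

*(a) (Strict complementarity) $X^*+S^*\succ0$.*

*(b) (Nondegeneracy) If $U,V\in\mathcal S$, $V\in\operatorname{span}\{A_i\}$, $A_i\bullet U=0$ for all $i$, and $X^*V+US^*=0$, then $U=V=0$.*

**Theorem 6.4** *Under Assumptions 4.2 and 6.3, $\nabla\Theta(W^*,0)$ exists and is bijective. If also $W^k\to W^*$, then Assumption 6.1 holds and $\tau_{k+1}=O(\tau_k^2)$.*

**Proof.** At $(X^*,S^*,0)$ we have $\phi=0$, so $P=X^*$, $Q=S^*$ and $E=X^*+S^*\succ0$. Thus Lemma 3.1 applies, and a kernel element again satisfies (9). The last equation of (9) says that $K=X^*V+US^*$ is skew-symmetric. Since $S^*X^*=0$,

$$-\|K\|^2=\operatorname{tr}(K^2)=\operatorname{tr}(X^*VX^*V)+\operatorname{tr}(S^*US^*U)\ge0 .$$

So $K=0$. Assumptions 6.3(b) and 4.2 now give $U=V=0$ and $\Delta\lambda=0$.

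If $W^k\to W^*$, then $\tau_k\to0$ by Theorem 5.1. By continuity, the inverses $\nabla\Theta(W^k,\tau_k)^{-1}$ are bounded and $e_k\to\lambda_{\min}(X^*+S^*)>0$. As $\|\Theta(W^k,\tau_k)\|\le(\beta+1)\tau_k$, Assumption 6.1 holds, and Theorem 6.2 gives the rate. □

The trace computation takes the place of the appeal in [8] to [11, Lemma 6.2]. This completes the convergence analysis.

## 7 A Counterexample

We now show that Assumption 6.1 alone does not imply superlinear convergence. The example allows arbitrarily large $\beta$, so the lower bound on $\beta$ in [8, Lemma 6.5] does not rescue the statement. Throughout this section,

$$\theta=2,\qquad n=24,\qquad\sigma=5/9,\qquad\gamma=1-\sigma=4/9 .$$

We construct a program with a scaling symmetry, and iterates that asymptotically reproduce themselves under this symmetry.

Give each coordinate $i$ a weight $w_i\in\{0,1,2\}$. For $Y\in\mathcal S$, let $Y_{[\ell]}$ be its part of *degree* $\ell$, obtained by keeping the entries $(i,j)$ with $w_i+w_j=\ell$ and setting the others to zero. For $\tau>0$ and $T=\operatorname{diag}(\tau^{w_i/2})$, put

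$$\tau*(X,S)=(TXT,\ \tau^2T^{-1}ST^{-1})=\Big(\sum_\ell\tau^{\ell/2}X_{[\ell]},\ \sum_\ell\tau^{2-\ell/2}S_{[\ell]}\Big).$$

Up to the factor $\tau^{\min\{\ell,4-\ell\}/2}$ in degree $\ell$, the difference of these two matrices is

$$\pi_\tau(X,S)=(X-\tau^2S)_{[0]}+(X-\tau S)_{[1]}+(X-S)_{[2]}+(\tau X-S)_{[3]}+(\tau^2X-S)_{[4]} .$$

This last expression is defined for all real $\tau$.

Let $X^*$ and $S^*$ be the projections onto the coordinates of weight $0$ and $2$, respectively. Call a subspace $\mathcal L\subset\mathcal S$ *admissible* if it is spanned by all matrices of degree 4 together with some matrices of pure degree 1, 2 or 3. Given such a subspace, let the $A_i$ be a basis of $\mathcal L^\perp$, and put $b_i=A_i\bullet X^*$ and $C=S^*$. Then Assumption 4.2 holds. The feasible pairs $(X,S)$ form the set

$$\mathcal F=(X^*+\mathcal L)\times(S^*+\mathcal L^\perp),$$

which is invariant under the scaling, and $\lambda$ is an affine function of $S$.

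For $Y\succ0$ and $\nu\in\mathbb R$, let $F_\nu(Y)$ be the pair $(X,S)\in\mathcal F$ with

$$Y^{-1}XY^{-1}+S=2\nu Y^{-1}.\tag{11}$$

This square linear system is nonsingular, since a homogeneous solution $(U,V)\in\mathcal L\times\mathcal L^\perp$ satisfies $\|Y^{-1/2}UY^{-1/2}\|^2=-U\bullet V=0$. Thus $F_\nu$ is well defined and smooth. Put $\hat F(Y)=\gamma^{-1}*F_\gamma(Y)$.

**Lemma 7.1** *There are weights, an admissible $\mathcal L$, and a matrix $Y_*\succ0$ with the following properties.*

*(a) $\pi_0(\hat F(Y_*))=\pi_0(Y_*,Y_*^{-1})$.*

*(b) The first components of $F_0(Y_*)$ and $\hat F(Y_*)$ agree in degree 1, and the second components agree in degree 3.*

*(c) The first component $X$ of $F_0(Y_*)$ satisfies $v^TXv<0$ for some unit vector $v$ supported on the coordinates of weight 1.*

**Proof.** We construct $Y_*$ and two solutions of (11), all block diagonal with blocks of orders $20,2,2$. Then we choose $\mathcal L$ to make these solutions feasible. In each block we use the fact that, for $Y=RR^T$ and any symmetric $\Xi$, equation (11) is solved by

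$$X=R\,\Xi R^T,\qquad S=R^{-T}(2\nu I-\Xi)R^{-1}.\tag{12}$$

*The large block.* Partition it into parts of sizes $1,18,1$ with weights $0,1,2$. Choose $p,q\in\mathbb R^{18}$ with $\|p\|^2=\|q\|^2=3$ and $p^Tq=\sqrt3$. Put $r=\sqrt3/2$ and $N=pp^T-qq^T$, so that

$$p^TNp=6,\qquad q^TNq=-6,\qquad\operatorname{tr}N=0,\qquad N\bullet N=12 .$$

Take

$$R=\begin{pmatrix}1&0&0\\ p&I&0\\ r&q^T&1\end{pmatrix},\quad R^{-1}=\begin{pmatrix}1&0&0\\ -p&I&0\\ r&-q^T&1\end{pmatrix},\quad\Xi=\begin{pmatrix}1&-hp^T&0\\ -hp&\nu I+sN&-hq\\ 0&-hq^T&2\nu-1\end{pmatrix}.$$

With $a=1-2h$, multiplying out (12) gives $X_{11}=S_{33}=1$, $X_{13}=S_{13}=ar$, and

$$\begin{aligned}X_{21}&=(1-h)p,&S_{21}&=-(\nu-h)p-r(1-3h)q+sNp,\\ X_{22}&=a\,pp^T+\nu I+sN,&S_{22}&=a\,qq^T+\nu I-sN,\\ X_{23}&=(\nu-h)q+r(1-3h)p+sNq,\quad&S_{23}&=-(1-h)q.\end{aligned}$$

The choice $(\nu,h,s)=(1,0,0)$ gives $(RR^T,(RR^T)^{-1})$. Our two solutions are given by

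$$(\nu,h,s)=(0,\ 0,\ \tfrac14)\qquad\text{and}\qquad(\nu,h,s)=(\tfrac49,\ \tfrac13,\ \tfrac1{18}).$$

For both of them,

$$q^TX_{23}=-p^TS_{21}=3(\nu-h)+\tfrac32(1-3h)-6s=0 .$$

Let $(X,S)$ and $(X',S')$ be any two of these solutions, possibly equal. It follows that $X_{[\ell]}\bullet S'_{[\ell]}=0$ for $\ell=1,3$. In degree 2,

$$X_{[2]}\bullet S'_{[2]}=\tfrac92aa'+3(a\nu'+a'\nu)-6(as'+a's)-12ss'+18\nu\nu' .$$

Indexed by $\nu,\nu'\in\{0,\gamma\}$, these four numbers form the matrix

$$\Gamma=\begin{pmatrix}3/4&11/6\\ 11/6&253/54\end{pmatrix},\qquad\det\Gamma=\tfrac{11}{72}.$$

Since $\Gamma\succ0$, there are $\xi^0,\xi^\gamma\in\mathbb R^2$ with $\Gamma_{\nu\nu'}=2(\xi^\nu)^T\xi^{\nu'}$.

*The small blocks.* Each has weights $0,2$. In small block $i=1,2$, put $y=\xi^\gamma_i/\gamma$ and take

$$R=\begin{pmatrix}1&0\\ y&1\end{pmatrix},\qquad\Xi=\begin{pmatrix}1&\xi^\nu_i-y\\ \xi^\nu_i-y&2\nu-1\end{pmatrix}.$$

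Then (12) gives $X_{11}=S_{22}=1$ and $X_{12}=-S_{12}=\xi_i^\nu$. Together, the small blocks contribute $-\Gamma$ to the inner products in degree 2.

*Assembly.* Let $Y_*$ have the three blocks $RR^T$, and let $(X_\nu,S_\nu)$, $\nu\in\{0,\gamma\}$, be the assembled solutions. We have shown that

$$(X_\nu)_{[0]}=X^*,\qquad(S_\nu)_{[4]}=S^*,\qquad(X_\nu)_{[\ell]}\bullet(S_{\nu'})_{[\ell]}=0\quad(\ell=1,2,3).$$

Let $\mathcal L$ be spanned by all matrices of degree 4 and the six matrices $(X_\nu)_{[\ell]}$, $\ell=1,2,3$. Then both pairs lie in $\mathcal F$, so $(X_\nu,S_\nu)=F_\nu(Y_*)$.

Statement (a) is clear in degrees 0 and 4. For $\nu=\gamma$ we have $1-h=\sqrt\gamma$, which gives (a) in degrees 1 and 3, and also (b). In degree 2, the large block of $X_\gamma-S_\gamma$ has middle part $(a+2s)N=\gamma N$ and zero corners, and its small blocks have off-diagonal entries $2\gamma y$. These are $\gamma$ times the corresponding parts of $Y_*-Y_*^{-1}$, which completes (a). For (c), take $v\perp p$ with $q^Tv\ne0$. Then $v^T(pp^T+N/4)v=-(q^Tv)^2/4<0$. □

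**Theorem 7.2** *Consider the program of Lemma 7.1, the smoothed minimum function, and $\sigma=5/9$. There is a starting point such that, for every sufficiently large $\beta$ and every sufficiently small $\alpha_1$ (depending on $\beta$), Algorithm 4.1 generates an infinite sequence that satisfies Assumption 6.1 and has $\tau_{k+1}=\frac49\tau_k$ for all $k$.*

**Proof.** *Step 1: a rescaled iteration.* Consider the equation

$$\pi_\tau(Y',Y'^{-1})=\pi_\tau(\hat F(Y)).\tag{13}$$

By Lemma 7.1(a), it holds at $Y=Y'=Y_*$, $\tau=0$. Its derivative with respect to $Y'$ there is $U\mapsto\pi_0(U,V)$, where $V=-Y_*^{-1}UY_*^{-1}$. If $\pi_0(U,V)=0$, then

$$-\|Y_*^{-1/2}UY_*^{-1/2}\|^2=U\bullet V=\|U_{[2]}\|^2,$$

so $U=0$. By the implicit function theorem, (13) has a smooth local solution $Y'=G(Y,\tau)$ with $G(Y_*,0)=Y_*$.

*Step 2: a convergent orbit.* We use the classical Lyapunov–Perron construction. Write

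$$G(Y_*+x,\tau)=Y_*+Bx+g(x,\tau),$$

where $B$ is linear and both $g$ and $\partial_xg$ vanish at $(0,0)$. Choose $\rho\in(\gamma,\sqrt\gamma)$ different from the moduli of all eigenvalues of $B$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus less than $\rho$. Put $\tau_k=\gamma^k\tau_0$ and consider

$$x_k=\sum_{0\le i<k}B^{k-1-i}\Pi\,g(x_i,\tau_i)-\sum_{i\ge k}B^{k-1-i}(I-\Pi)\,g(x_i,\tau_i)\qquad(k\ge0),$$

with negative powers of $B$ taken on the range of $I-\Pi$.

The series $\sum_{i\ge0}\rho^{-i}\|B^i\Pi\|$ and $\sum_{i\ge1}\rho^i\|B^{-i}(I-\Pi)\|$ converge. The Lipschitz constants of $g(\cdot,\tau_i)$ on the $\varepsilon$-ball tend to zero uniformly as $\varepsilon,\tau_0\to0$, and $\|g(0,\tau_i)\|=O(\tau_0\rho^i)$. So, for small $\varepsilon$ and then small $\tau_0$, the right-hand side is a contraction of the ball $\sup_k\rho^{-k}\|x_k\|\le\varepsilon$ into itself. Its fixed point satisfies $x_{k+1}=Bx_k+g(x_k,\tau_k)$. The matrices $Y_k=Y_*+x_k\succ0$ therefore obey

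$$Y_{k+1}=G(Y_k,\tau_k),\qquad\|Y_k-Y_*\|\le\varepsilon\rho^k=O(\sqrt{\tau_k}).\tag{14}$$

We show that the feasible pairs $(X^k,S^k)=\tau_k*\hat F(Y_k)$ are the iterates of the algorithm.

*Step 3: the Newton steps.* The two matrices $\tau_k*(Y_{k+1},Y_{k+1}^{-1})$ are positive definite with product $\tau_k^2I$. By (13), their difference is $X^k-S^k$. Since $E$ depends only on this difference and on $\tau_k$, Theorem 2.2 shows that their sum is $E(z^k)$. Hence they form the pair $(P,Q)$ belonging to $z^k$.

As $\phi$ is positively homogeneous, $\nabla\phi(z)z=\phi(z)$. By (8) and (4), a full step from $z^k$ thus ends at the pair $(X,S)\in\mathcal F$ with

$$L_Q[X]+L_P[S]=4\nu\tau_k^2I,$$

where $\nu=0$ for the predictor and $\nu=\gamma$ for the corrector. Applying $L_P^{-1}$ turns this into $\tau_k^{-2}QXQ+S=2\nu Q$, which is the scaled form of (11). The endpoint is therefore $\tau_k*F_\nu(Y_{k+1})$. For the corrector, this is $(X^{k+1},S^{k+1})$.

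*Step 4: the tests in the algorithm.* We have $\phi(z^k)/2=X^k-P=S^k-Q$. The matrix $X^k-P$ is $O(\tau_k)$ in degrees $\ell\ge2$, and $S^k-Q$ is $O(\tau_k)$ in degrees $\ell\le2$. So all $(W^k,\tau_k)$ lie in $\mathcal N(\beta)$ once $\beta$ is large, and the full corrector step from $z^k$ is accepted.

If $\varepsilon$ was chosen small enough, Lemma 7.1(c) gives $\delta>0$ with $v^T(X^k+\Delta X^k)v\le-\delta\tau_k$ for all $k$. By Lemma 2.1, $\phi(X,S,\omega)\preceq2X$ always holds. Hence

$$\|\phi(X^k+\Delta X^k,S^k+\Delta S^k,\omega)\|\ge2\delta\tau_k\qquad\text{for all }\omega\ge0 .$$

So the algorithm does not stop, and $j\le1$ in (S.1) whenever $\alpha_1\beta<2\delta$. By induction, it generates our sequence.

*Step 5: Assumption 6.1.* By Step 3, $(\Delta X^k,\Delta S^k)=\tau_k*(U,V)$, where

$$(U,V)=F_0(Y_{k+1})-\hat F(Y_k)\in\mathcal L\times\mathcal L^\perp$$

is bounded in $k$. Admissibility gives $U_{[0]}=V_{[4]}=0$. By Lemma 7.1(b) and (14), $U_{[1]}$ and $V_{[3]}$ are $O(\sqrt{\tau_k})$, and the scaling multiplies them by $\sqrt{\tau_k}$. All remaining parts are multiplied by $\tau_k$ or a higher power. Thus $\Delta X^k$ and $\Delta S^k$, and with them $\Delta\lambda^k$, are $O(\tau_k)$. □

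## 8 Final Remarks

The convergence theory of the Kanzow–Nagel method follows from Lemmas 2.1 and 3.1. Global convergence holds under the original assumptions. Convergence to a strictly complementary, nondegenerate solution gives a quadratic rate for $\tau_k$, whatever the width of the neighbourhood.

In the counterexample, the iterates converge to the solution $(X^*,S^*)$, which is not strictly complementary. The example shows that Assumption 6.1 must be supplemented, but not that our condition $\tau_k/e_k\to0$ is necessary. It concerns the smoothed minimum function only. We have not decided whether a similar example exists for the smoothed Fischer–Burmeister function.

## References

[1] H. Araki and S. Yamagami: *An inequality for Hilbert–Schmidt norm.* Communications in Mathematical Physics 81, 1981, pp. 89–96.

[2] J.V. Burke and S. Xu: *A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem.* Mathematical Programming 87, 2000, pp. 113–130.

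[3] Z.X. Chan and D. Sun: *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming.* SIAM Journal on Optimization 19, 2008, pp. 370–396.

[4] X. Chen and P. Tseng: *Non-interior continuation methods for solving semidefinite complementarity problems.* Mathematical Programming 95, 2003, pp. 431–474.

[5] X. Chi, M.S. Gowda and J. Tao: *The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra.* arXiv:1710.03162, 2017.

[6] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang: *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming.* arXiv:2604.04376, 2026.

[7] C. Kanzow and H. Kleinmichel: *A new class of semismooth Newton-type methods for nonlinear complementarity problems.* Computational Optimization and Applications 11, 1998, pp. 227–251.

[8] C. Kanzow and C. Nagel: *Semidefinite programs: New search directions, smoothing-type methods, and numerical results.* Hamburger Beiträge zur Angewandten Mathematik, Reihe A, Preprint 163, June 2001. Journal version: SIAM Journal on Optimization 13, pp. 1–23.

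[9] C. Kanzow and C. Nagel: *Corrigendum: Semidefinite programs: New search directions, smoothing-type methods, and numerical results.* SIAM Journal on Optimization 14, 2004, pp. 936–937.

[10] C. Kanzow and C. Nagel: *Quadratic convergence of a nonsmooth Newton-type method for semidefinite programs without strict complementarity.* Preprint 250, University of Würzburg, July 2003.

[11] M. Kojima, M. Shida and S. Shindoh: *A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction.* SIAM Journal on Optimization 9, 1999, pp. 444–465.

[12] M. Shida, S. Shindoh and M. Kojima: *Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP.* SIAM Journal on Optimization 8, 1998, pp. 387–396.

[13] J. Sun, D. Sun and L. Qi: *A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems.* SIAM Journal on Optimization 14, 2004, pp. 783–806.

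[14] M.J. Todd, K.C. Toh and R.H. Tütüncü: *On the Nesterov–Todd direction in semidefinite programming.* SIAM Journal on Optimization 8, 1998, pp. 769–796.

[15] P. Tseng: *Merit functions for semi-definite complementarity problems.* Mathematical Programming 83, 1998, pp. 159–185.
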